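# On the Problem of False Negatives in Locality-Sensitive Filters with Polynomially Small Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider searching $n$ sets of size $d$ under Jaccard similarity, with thresholds $p_1>p_2$. MinHash answers a query at cost $\Phi=\min_{k\ge1}p_1^{-k}(1+np_2^k)$. For the worst thresholds this is the High-Low bound $n^\rho/p_1^{1-\rho}$ of Ahle (2020), where $\rho=\frac{\log 1/p_1}{\log 1/p_2}$. These bounds allow a near neighbour to be missed with constant probability. Repetition lowers that probability to $\delta$ and multiplies the cost by $\log 1/\delta$.

We show that for polynomially small thresholds *the whole factor $\log 1/\delta$ is necessary*, up to polylogarithmic factors in $n$, as long as $\log 1/\delta\le p_1/p_2$. The bound holds for $p_2^{-1}\ln^2n\le d\le n^{O(1)}$ and for all non-adaptive filter schemes with polynomially many buckets. The bucket contents may depend on the data arbitrarily, and queries may use $n^{1-\Omega(1)}$ bits of advice about the data.

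In the same model we determine the cost of having no false negatives at all. For sets of size $\tilde\Theta(1/p_2)$ it is $\tilde\Theta(\min\{n,\Phi\,p_1/p_2\})$. Thus the High-Low bound $(np_1)^\rho/p_1$ becomes $(np_1)^\rho/p_2$, and *Las Vegas filters are polynomially slower than Monte Carlo filters*.

## 1 Introduction

Locality-Sensitive Hashing (LSH) [13] stores each data point in a number of buckets, chosen so that a similar query is likely to visit one of them. For Jaccard similarity, $J(x,y)=|x\cap y|/|x\cup y|$, the usual key consists of $k$ MinHash values [7]. Separating similarity $p_1$ from similarity $p_2$ then costs

$$\Phi=\min_{k\ge 1}\;p_1^{-k}\,(1+np_2^k).$$

Ahle [2] observed that on real datasets $p_1$ and $p_2$ are often polynomially small in $n$, so that it matters that $k$ is an integer. His High-Low tables guarantee cost $O(n^\rho p_1^{\rho-1})$, which is sublinear whenever $p_1\gg 1/n$. His proof ends by repeating the data structure to raise its success probability. He also notes that Las Vegas LSH, which never misses a near neighbour, has similar rounding overheads.

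This suggests two improvements. One could look for something cheaper than repetition, and one could look for Las Vegas High-Low tables. There is reason for hope: for constant thresholds, correlated repetitions remove all false negatives at the price of a factor $d\,n^{o(1)}$ [1]. Moreover, the usual lower bounds only require a near pair to share $\Omega(1)$ buckets on average. They would be consistent with a scheme in which every near pair shares exactly one.

We show that neither improvement is possible for the filter schemes defined in Section 2. Let the thresholds be polynomially small, let the sets have size $d\ge p_2^{-1}\ln^2 n$, and let each near neighbour be missed with probability at most $\delta$. Put

$$K=\min\{\ln 1/\delta,\;p_1d\}.$$

Whenever $K=\tilde O(p_1/p_2)$, the optimal query time is

$$\tilde\Theta\big(\min\{n,\;K\Phi\}\big).$$

This covers every polynomial set size when $\delta\ge e^{-p_1/p_2}$. It covers every $\delta$, including $0$, when $d=\tilde\Theta(1/p_2)$. That is about the smallest set size at which two intersecting sets can have similarity $p_2$. Here are three examples, with logarithmic factors omitted. The first is the MinHash example of [2].

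| $p_1$ | $p_2$ | $n^\rho p_1^{\rho-1}$ | Optimum, $\delta=1\%$ | Optimum, $\delta=0$ and $d=\tilde\Theta(1/p_2)$ |
|---|---|---|---|---|
| $n^{-1/4}$ | $n^{-3/10}$ | $n^{0.875}$ | $n^{0.85}$ | $n^{0.9}$ |
| $n^{-1/5}$ | $n^{-2/5}$ | $n^{3/5}$ | $n^{3/5}$ | $n^{4/5}$ |
| $n^{-1/3}$ | $n^{-2/3}$ | $n^{2/3}$ | $n^{2/3}$ | $n$ |

The last row illustrates a general fact. If $p_1p_2\le 1/n$, then *no filter scheme without false negatives beats a linear scan* by more than a polylogarithmic factor.

The proof constructs the missed pairs directly. We start from independent data and query points and make them agree in one more coordinate at a time. After each step we remove the few buckets that have become likely to contain both points. A concave potential function shows that these removals do not push the pair into the other buckets.

### 1.1 Related Work

Lower bounds on the exponent $\rho$ are known for hashing [15, 17], data-dependent hashing [5], filters and the list-of-points model [4, 9], and set similarity [3, 10]. They bound collision probabilities or expected numbers of shared buckets, and they do not become stronger as $\delta\to0$. The same is true of Wei's lower bound for Las Vegas filters [20], which is proved by reduction to Monte Carlo filters. Our model is the list-of-points model of [4], extended with a bounded amount of advice in the spirit of [5]. For constant $\delta$ our bound needs only Lemma 1, which is an inequality of this traditional kind. The main work lies in the factor $K$.

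Schemes without false negatives were given by Arasu, Ganti and Kaushik [6], Pagh [18], Ahle [1] and Wei [20]. Greene, Parnas and Yao [12] connected the question to Turán's problem, and [1] builds its set filters from Turán systems. Our Las Vegas upper bound is the classical Turán construction and is not new. If the keys are the members of a fixed family of $k$-element sets, de Caen's bound [8] already shows that an extra factor of about $p_1d$ in the number of keys is needed. Lemma 2 can be read as a Turán theorem in which subsets are replaced by arbitrary combinatorial rectangles.

Several ingredients have earlier sources. Passing to a rectangle that no subrectangle improves is a density increment argument, as in [14]. Conditioning until a little more information changes nothing is the idea behind correlation rounding [19]. Lemma 1 uses a complex version of the contraction inequality behind Bourgain's bound on low-degree projections [16, Chapter 10]. Extracting Fourier levels by complex noise is also a known method; see [11].

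When $K$ is polynomially larger than $p_1/p_2$, our upper and lower bounds can differ by a factor of up to $Kp_2/p_1$. We leave that range open. We also prove nothing about adaptive data structures, such as graph-based search.

## 2 Preliminaries

Fix constants $0<\gamma_1<\gamma_2<1$, let $n$ be large, and put

$$p_1=n^{-\gamma_1},\qquad p_2=n^{-\gamma_2},\qquad g=p_1/p_2 .$$

Data and query points are $d$-element subsets of $[u]=\{1,\dots,u\}$, where

$$p_2^{-1}\ln^2n\le d\qquad\text{and}\qquad d\lceil 2/p_2\rceil\le u\le n^{O(1)}.$$

Two points are *near* if $J\ge p_1$ and *far* if $J\le p_2$. A tilde hides powers of $\log n$. These powers may depend on the fixed exponents.

A *filter scheme* has $N=n^{O(1)}$ buckets and a random seed. Given the seed and the whole dataset, it stores each data point in any buckets it likes, and it writes $n^{1-\Omega(1)}$ bits of advice. Given the seed, the advice and a query, it chooses a set of buckets and scans them. There is no limit on the computation used for either choice.

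The scheme has *miss probability* $\delta\in[0,1/3]$ if, for every dataset and query, each near data point is scanned with probability at least $1-\delta$. We measure three costs:

- $L$ is the expected number of buckets chosen by a query.
- $F$ is the expected total number of entries in those buckets.
- $S$, the space, is the expected total number of entries in all buckets.

All three are worst case over inputs, but $L$ and $F$ are measured only on queries that are far from every data point. Stopping early at a neighbour therefore does not affect them. The *query time* is $T=L+F$. Thus a lookup and a comparison each cost one unit, as in [2] up to a logarithmic factor.

We recall two constructions for a fixed integer $k\ge1$.

*Repetition.* Use $\lceil p_1^{-k}\ln 1/\delta\rceil$ independent tables, each keyed by $k$ MinHash values. A near point is missed with probability at most $\delta$. A far point collides in a given table with probability at most $p_2^k$.

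*Turán's construction.* Colour $[u]$ at random with $c=\lfloor p_1d/k\rfloor$ colours, and let the keys of a point be its monochromatic $k$-subsets. Near points share at least $p_1d$ elements, so they always share a key. A point has at most $d^k/c^{k-1}$ keys in expectation. Far points share at most $2p_2d$ elements, and hence at most $(2p_2d)^k/c^{k-1}$ keys in expectation.

With $K=\min\{\ln1/\delta,\,p_1d\}$, one of the two constructions achieves:

- Query time: $O(Kp_1^{-k}+Kn/g^k)$.
- Space: $O(nKp_1^{-k})$.
- Miss probability: at most $\delta$.

The best $k$ gives query time $O(K\Phi)$. To compare with [2], let $\beta$ be the fractional part of $\frac{\log n}{\log 1/p_2}$. Rounding this ratio down or up gives

$$\Phi=\Theta\big(n^\rho\min\{g^{\beta},\,p_1^{\beta-1}\}\big).$$

Since $g^\rho=p_1^{\rho-1}$, this is $O(n^\rho p_1^{\rho-1})$. The two have the same order when $\beta=\rho$, that is, when $np_1p_2^k=1$ for an integer $k$.

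## 3 Filters with Few False Negatives

Our main theorem says that a scheme with fewer false positives than keys of length $k$ must pay the full price of keys of length $k+1$, including the factor $K$.

**Theorem 1.** *In the setting of Section 2, let $K=\min\{\ln 1/\delta,\,p_1d\}$ and $G=\min\{K,g\}$. For every fixed integer $k\ge0$ there is an $\ell=(\log n)^{O(1)}$ such that every filter scheme with miss probability $\delta$ has at least one of the following properties:*

- *Many false positives: $F\ge n\min\{1,G/g^k\}/\ell$.*
- *Many lookups and large space: $L\ge Kp_1^{-k-1}/\ell$ and $S\ge nKp_1^{-k-1}/\ell$.*

*Proof.* We may assume $K\ge\ln^3n$. Otherwise, since $p_1d=n^{\Omega(1)}$, we can run polylogarithmically many independent copies and take $\delta=e^{-\ln^3n}$. This changes all quantities in the statement by polylogarithmic factors.

Suppose that

$$F<n\min\{1,G/g^k\}/\ell\qquad\text{and}\qquad L<Kp_1^{-k-1}/\ell. \tag{1}$$

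We derive a contradiction when $\ell$ is a large enough power of $\log n$, and return to $S$ at the end. Below, tildes hide factors that do not depend on $\ell$. The *volume* of a set is its probability under the uniform distribution.

**From a scheme to rectangles.** Let $Q=\lceil2/p_2\rceil$, and identify $x\in[Q]^d$ with the set $\{(j,x_j):j\in[d]\}$. Strings that agree in $t$ positions have Jaccard similarity $t/(2d-t)$.

Call $(x,y)$ *$\alpha$-correlated* if $x$ is uniform and, independently for each $j$, the symbol $y_j$ is a copy of $x_j$ with probability $\alpha$ and a fresh uniform symbol otherwise. By Chernoff bounds, independent uniform strings are far except with probability $e^{-p_2d/6}=n^{-\omega(1)}$. For $\alpha\ge4p_1$, an $\alpha$-correlated pair is near except with probability $e^{-p_1d/2}$.

Run the scheme on independent uniform points $x^1,\dots,x^n$, and pick $t\in[n]$ uniformly. Let $\mu$ be the law of $x^t$ given $t$, the seed and the advice. The points are independent and the advice has $o(n)$ bits, so the expected Kullback–Leibler divergence of $\mu$ from uniform is $o(1)$. By Pinsker's inequality, the set

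$$X_0=\{x:\mu(x)\ge Q^{-d}/2\}$$

has expected volume $1-o(1)$.

For each $x\in X_0$, draw the other $n-1$ points from their law given $t$, the seed, the advice and $x^t=x$. Put $x$ in $A_i$ if the scheme then stores $x^t$ in bucket $i$. Let $B_i$ be the set of queries that choose bucket $i$. Write $a_i$ and $b_i$ for the volumes of these sets. Call a pair *uncovered* if it lies in no $A_i\times B_i$.

On $X_0$ the uniform distribution is at most $2\mu$. Replacing $x^t$ by a uniform point, and counting only outcomes in $X_0$, therefore at most doubles any nonnegative expectation. Up to additive terms $n^{-\omega(1)}$, which account for pairs that are not far, we get

$$\mathbb E\sum_ib_i\le L,\qquad \mathbb E\sum_ia_i\le 2S/n,\qquad \mathbb E\sum_ia_ib_i\le 2F/n. \tag{2}$$

For the same reason, an $\alpha$-correlated pair with $\alpha\ge4p_1$ satisfies

$$\Pr[x\in X_0\text{ and }(x,y)\text{ is uncovered}]\le2\delta+e^{-p_1d/2}\le3e^{-K/2}. \tag{3}$$

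**Changing the dimension.** We move to a space in which nearness means about $K$ agreements. Define

$$w=\Big\lfloor\frac K{\ln^2n}\Big\rfloor,\qquad D=\Big\lfloor\frac w{4p_1}\Big\rfloor,\qquad m=\frac1{p_1\ln^5n},\qquad q=\lceil Gm\rceil .$$

For each $j\in[d]$, independently choose a uniform index $\pi(j)\in[D]$ and a uniform function $f_j:[q]\to[Q]$. Define $\varphi:[q]^D\to[Q]^d$ by $\varphi(x)_j=f_j(x_{\pi(j)})$. If two fixed strings agree in a fraction $\alpha$ of their positions, their images are exactly $\alpha$-correlated.

Let $A_i'$, $B_i'$ and $X_0'$ be the preimages of $A_i$, $B_i$ and $X_0$, and let $a_i',b_i'$ be the volumes of $A_i',B_i'$. Taking preimages preserves expected volumes. Let $\mathcal U$ be the set of pairs in $X_0'\times[q]^D$ that agree in at least $w$ positions and lie in no $A_i'\times B_i'$. Since $w/D\ge4p_1$, inequality (3) gives

$$\mathbb E\operatorname{vol}(\mathcal U)\le3e^{-K/2}. \tag{4}$$

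Next we bound $\sum_i a_i'b_i'$. Take $s=c\ln n$ for a large constant $c$, and put $\theta=1-1/s$. Lemma 1 in the Appendix shows that, for every integer $r\ge0$, an $\alpha$-correlated pair lies in $A_i\times B_i$ with probability at most

$$(1+sQ\alpha)^r(a_ib_i)^\theta+(8s\alpha)^{r+1}b_i^\theta .$$

The exponent $\theta$ is harmless, because

$$t^\theta\le e\,t+e^{1-s}\qquad\text{for all }t\ge0, \tag{5}$$

and $Ne^{1-s}$ can be made smaller than any given inverse power of $n$.

For a uniform pair in $[q]^D$, the number of agreements $\alpha D$ is binomial with mean $D/q\ge1$. Hence $\mathbb E\alpha^j=O(q^{-j})$ for each fixed $j$. We have $q=\tilde\Theta(G/p_1)$ and $1+Q/q=\tilde O(g/G)$. For fixed $r$, (2) therefore gives

$$\mathbb E\sum_ia_i'b_i'\le\tilde O\big((g/G)^r\,F/n+(p_1/G)^{r+1}L\big),$$

up to an arbitrarily small inverse power of $n$.

If $K\le g$, then $G=K$ and we take $r=k$. If $K>g$, then $G=g$ and we take $r$ to be a constant large enough that the second term is negligible. Write $k'=\max\{k,1\}$. In both cases (1) yields

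$$\mathbb E\sum_ia_i'b_i'\le\tilde O(G^{1-k'})/\ell. \tag{6}$$

**Finding missed pairs.** By Markov's inequality we can fix all random choices so that $\operatorname{vol}(X_0')\ge1/2$, and so that (4), (6) and the bound on $\sum_i b_i'$ from (2) hold without expectations, up to a factor 10. Since $q/m\le2G$ and $Dm^{k'}=\tilde\Omega(Kp_1^{-k-1})$, we obtain

$$k'(q/m)^{k'-1}\sum_ia_i'b_i'+\frac1{Dm^{k'}}\sum_ib_i'\le\tilde O(1)/\ell .$$

Choose $\ell$ so that this tends to zero. Our parameters also satisfy $1\le m\le q$, $qs^2=o(D)$ and $wms^4=o(D)$. These are the hypotheses of Lemma 2 in the Appendix, which gives

$$\operatorname{vol}(\mathcal U)\ge e^{-O(ws)}=e^{-O(K/\ln n)}.$$

This contradicts $\operatorname{vol}(\mathcal U)\le30e^{-K/2}$.

Finally, suppose (1) holds with $S/n$ in place of $L$. Both lemmas remain true when the two sides are exchanged. We can therefore repeat the argument using $\sum_i a_i$ in place of $\sum_i b_i$, and reach the same contradiction. ∎

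**Corollary 1.** *In the setting of Section 2, the following hold for filter schemes.*

- *If $K=\tilde O(p_1/p_2)$, the optimal query time is $\tilde\Theta(\min\{n,K\Phi\})$.*
- *If $\delta=0$, the query time is $\tilde\Omega(\min\{n,\Phi\,p_1/p_2\})$, and this is attained when $d=\tilde O(1/p_2)$. The bound is $\tilde\Omega((np_1)^\rho/p_2)$ if $np_1p_2^k=1$ for an integer $k\ge1$, and it is $\tilde\Omega(n)$ if $p_1p_2\le1/n$.*

*Proof.* The upper bounds come from Section 2 and a linear scan.

For the lower bounds, fix $k_0$ with $p_1^{-k_0}\ge n$, and take one $\ell$ that works in Theorem 1 for all $k\le k_0$. We may assume $T<n/\ell$. At $k_0$ the second property is then impossible. So there is a least $k\le k_0$ with $T\ge n\min\{1,G/g^k\}/\ell$, and this $k$ is at least 1.

At $k-1$ the first property fails, so the second holds. Hence

$$T\ge\frac{Kp_1^{-k}+Gn/g^k}{2\ell}\qquad\text{and}\qquad S\ge\frac{nKp_1^{-k}}\ell . \tag{7}$$

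In particular $T\ge G\Phi/(2\ell)$. In the first case of the corollary $G=\tilde\Theta(K)$, and in the second $G=g$.

If $np_1p_2^k=1$ for some $k\ge1$, then $g\Phi=\Theta((np_1)^\rho/p_2)$, and $(np_1)^\rho/p_2=p_1^{-k}/p_2\le n$. For the last claim, treating $k=1$ and $k\ge2$ separately in the definition of $\Phi$ gives $g\Phi\ge\min\{n,1/(p_1p_2)\}$. ∎

Both bounds in (7) have the same $k$. So when $K=\tilde O(p_1/p_2)$, any scheme with $T<n/\ell$ is matched in time and space simultaneously, up to polylogarithmic factors, by one of the constructions in Section 2.

## 4 Appendix

Throughout, $s\ge4$ and $\theta=1-1/s$. Norms are taken under the uniform distribution, and entropies use natural logarithms.

**Lemma 1.** *Let $A,B\subseteq[Q]^d$ have volumes $a,b$. For every $\alpha\in[0,1]$ and integer $r\ge0$, an $\alpha$-correlated pair lies in $A\times B$ with probability at most*

$$(1+sQ\alpha)^r(ab)^\theta+(8s\alpha)^{r+1}b^\theta .$$

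*Proof.* For $z\in\mathbb C$, let $U_z$ apply the map $f\mapsto\mathbb Ef+z(f-\mathbb Ef)$ in every coordinate. In terms of the orthogonal decomposition by degree, $U_zf=\sum_jz^jf^{=j}$. The probability in question is $P(\alpha)$, where

$$P(z)=\langle U_z1_A,1_B\rangle=\sum_jc_jz^j,\qquad c_j=\langle1_A^{=j},1_B^{=j}\rangle .$$

We bound $c_j$ in two ways.

The General Hypercontractivity Theorem [16, Chapter 10] states that $\|U_zf\|_2\le\|f\|_{1/\theta}$ for real $f$ and $0\le z\le(s-1)^{-1/2}Q^{1/s-1/2}$. Taking $z=(sQ)^{-1/2}$ and applying Cauchy–Schwarz gives

$$|c_j|\le(sQ)^j(ab)^\theta. \tag{8}$$

Next we show that $U_z$ is a contraction on complex $L^s$ when $|z|\le1/(4s)$. It suffices to treat one coordinate. Functions of mean zero are immediate, so by scaling consider $1+\zeta$ with $\mathbb E\zeta=0$. Put $\eta(\zeta)=|1+\zeta|^s-1-s\operatorname{Re}\zeta$. It is enough to prove $\eta(z\zeta)\le\eta(\zeta)$ pointwise. Taylor's theorem gives

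$$\eta(z\zeta)\le\tfrac{s^2}2|z\zeta|^2(1+|z\zeta|)^{s-2}\le\tfrac1{32}|\zeta|^2(1+|z\zeta|)^{s-2}.$$

If $|\zeta|\le4$, this is at most $e|\zeta|^2/32$. Bernoulli's inequality applied to $(1+2\operatorname{Re}\zeta+|\zeta|^2)^{s/2}$ gives $\eta(\zeta)\ge s|\zeta|^2/2$, which is at least as large.

If $|\zeta|=2t>4$, the bound is at most $t^s/8$, whereas $\eta(\zeta)\ge(3t/2)^s-1-2st\ge2t^s$. This proves the contraction.

By Hölder's inequality, $|P(z)|\le b^\theta$ for $|z|\le1/(4s)$. Cauchy's estimate then gives

$$|c_j|\le(4s)^jb^\theta. \tag{9}$$

For $\alpha\le1/(8s)$, use (8) for $j\le r$ and sum (9) as a geometric series for $j>r$. For $\alpha>1/(8s)$, the lemma follows from $P(\alpha)\le b$. ∎

The next lemma supplies the factor $K$. A *rectangle* is a product $X\times Y$ of nonempty subsets of $[q]^D$.

**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $q\ge2$ and $D,w,k,N\ge1$ be integers, and suppose*

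$$1\le m\le q,\qquad s\ge\ln(CNq),\qquad D\ge C\max\{qs^2,\;wms^4\}.$$

*Let $A_i,B_i\subseteq[q]^D$, for $i\in[N]$, satisfy*

$$k(q/m)^{k-1}\sum_i\operatorname{vol}(A_i)\operatorname{vol}(B_i)+\frac1{Dm^k}\sum_i\operatorname{vol}(B_i)\le\frac1C .$$

*Let $R_0$ be any rectangle of volume at least $1/2$. Then the pairs in $R_0$ that agree in at least $w$ positions and lie in no $A_i\times B_i$ have volume at least $e^{-Cws}$.*

We prove this after two auxiliary lemmas, which use its notation and hypotheses. For $t\ge0$ define

$$h(t)=t+\sum_{r=1}^{k-1}\min\Big\{(q/m)^r\,t,\;\frac1{Dm^r}\Big\}+\frac1{Dm^k}.$$

The function $h$ is positive, increasing and concave, so $h(2t)\le2h(t)$. It is designed to satisfy

$$h(\min\{qt,1/D\})\le2m\,h(t). \tag{10}$$

To check this, number the terms of $h$ from $0$ to $k$. For $r<k$, term $r$ on the left is at most $m$ times term $r+1$ of $h(t)$. Term $k$ on the left is at most $h(t)$.

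Informally, fixing a coordinate can multiply the density of a bucket by $q$. By (10), this multiplies $h$ by only $O(m)$, provided the density stays below $1/D$.

Write $a_i(X)=|A_i\cap X|/|X|$ and $b_i(Y)=|B_i\cap Y|/|Y|$. For a parameter $\Lambda>0$, define the *potential* and the *weight* of $R=X\times Y$ by

$$\Psi(R)=\sum_i\big(h(a_i(X))\,b_i(Y)\big)^\theta+\frac1D\ln\frac1{\operatorname{vol}(R)},\qquad \operatorname{wt}(R)=\operatorname{vol}(R)\,e^{-\Lambda\Psi(R)}.$$

Call $R$ *stable* if no family of disjoint subrectangles of $R$ has total weight greater than $\operatorname{wt}(R)$. Call a coordinate $j$ *pinned* in $R$ if all strings in $X\cup Y$ have the same $j$th symbol.

Fix $R=X\times Y$. Ignore the indices with $b_i(Y)=0$, since they contribute nothing in any subrectangle. Put $W_i=(h(a_i(X))\,b_i(Y))^\theta$. For nonempty $X'\subseteq X$ and $Y'\subseteq Y$, let

$$\sigma_i(X')=\Big(\frac{h(a_i(X'))}{h(a_i(X))}\Big)^\theta,\qquad\tau_i(Y')=\Big(\frac{b_i(Y')}{b_i(Y)}\Big)^\theta,$$

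$$\Delta(X')=\Psi(X'\times Y)-\Psi(R),\qquad\Gamma(X')=\sum_iW_i\big(\sqrt{\sigma_i(X')}-1\big)^2 .$$

Define $\Delta(Y')$ and $\Gamma(Y')$ in the same way, using $X\times Y'$ and $\tau_i$. Write $\Delta^+=\max\{\Delta,0\}$.

**Lemma 3.** *Let $R$ be stable. Take a partition of $X$, let $X'$ be the cell containing a uniform point of $X$, and let $H$ be the entropy of this random cell. Then*

$$\mathbb E\,\Delta^+(X')\le H/D+1/\Lambda\qquad\text{and}\qquad\mathbb E\,\Gamma(X')\le sH/D .$$

*The same holds for partitions of $Y$.*

*Proof.* Concavity of $h$ gives $\mathbb E\sigma_i^{1/\theta}\le1$, and so $\mathbb E\sigma_i\le1$. Hence

$$\mathbb E\Delta=H/D-\sum_iW_i(1-\mathbb E\sigma_i)\le H/D. \tag{11}$$

Stability gives $\mathbb Ee^{-\Lambda\Delta}\le1$. The first claim follows because $\Delta^+\le\Delta+e^{-\Lambda\Delta}/\Lambda$.

By Jensen's inequality, stability also gives $\mathbb E\Delta\ge0$. So the sum in (11) is at most $H/D$. For every $\sigma\ge0$, with $0\ln0=0$,

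$$(s-1)\sigma^{1/\theta}\ge(s-1)\sigma+\sigma\ln\sigma\ge(s+1)\sigma-2\sqrt\sigma=s\sigma-1+(\sqrt\sigma-1)^2 .$$

Taking expectations gives $\mathbb E(\sqrt{\sigma_i}-1)^2\le s(1-\mathbb E\sigma_i)$. Multiplying by $W_i$ and summing proves the second claim. For $Y$ the proof is identical, starting from $\mathbb E\tau_i^{1/\theta}=1$. ∎

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Suppose $D\ge896qs^2$ and $D\ge\Lambda ms^3$. Let $R$ be stable with $\Psi(R)\le1/32$. Then $R$ contains disjoint subrectangles of total weight at least $e^{-c_1s}\operatorname{wt}(R)$, each with more pinned coordinates than $R$.*

*Proof.* All implicit constants in this proof are absolute.

**Choosing a coordinate.** We have $\ln(1/\operatorname{vol}(R))\le D/32$. By subadditivity of entropy, there is a coordinate $j$ whose marginals in $X$ and in $Y$ both have divergence at most $1/32$ from uniform. This coordinate is not pinned.

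By Pinsker's inequality, both marginals are within total variation distance $1/8$ of uniform. Write $X_v=\{x\in X:x_j=v\}$, and define $Y_v$ likewise. At least $q/2$ symbols $v$ then satisfy

$$|X_v|\ge\frac{|X|}{2q}\qquad\text{and}\qquad|Y_v|\ge\frac{|Y|}{2q}. \tag{12}$$

For these symbols put

$$I_v=\{i:\sigma_i(X_v)>2\},\qquad M_v=\sum_{i\in I_v}W_i\,\tau_i(Y_v)=\sum_{i\in I_v}\big(h(a_i(X))\,b_i(Y_v)\big)^\theta .$$

When $\sigma>2$, we have $\tau\le2+2(\sqrt\tau-1)^2\le12(\sqrt\sigma-1)^2+2(\sqrt\tau-1)^2$. Thus $M_v\le12\Gamma(X_v)+2\Gamma(Y_v)$.

Apply Lemma 3 to the partitions by the $j$th symbol, which have entropy at most $s$. It shows that the sum of $M_v$ over the symbols satisfying (12) is at most $28qs^2/D$. So there is a set $V$ of at least $q/4$ symbols that satisfy both (12) and

$$M_v\le112s^2/D. \tag{13}$$

For $v\in V$ we have $a_i(X_v)\le2q\,a_i(X)$, so (10) gives

$$h(\min\{a_i(X_v),1/D\})\le4m\,h(a_i(X)). \tag{14}$$

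**Removing the heavy buckets.** For $v\in V$, call an index $i\in I_v$ *heavy* if $a_i(X_v)>1/D$. For $y\in Y_v$, let $Z(y)$ be the set of heavy $i$ with $y\in B_i$. Define

$$Y_{v,Z}=\{y\in Y_v:Z(y)=Z\},\qquad X_{v,Z}=X_v\setminus\bigcup_{i\in Z}A_i .$$

No heavy $A_i\times B_i$ meets $X_{v,Z}\times Y_{v,Z}$.

Let $Z=Z(y)$ for a uniform $y\in Y_v$. By (14), a heavy index has $h(a_i(X))\ge1/(4mD)$. Since $t\le t^\theta$ on $[0,1]$,

$$\mathbb E|Z|=\sum_{i\text{ heavy}}b_i(Y_v)\le4mD\,M_v\le448ms^2 .$$

Compare the law of $Z$ with the distribution on subsets of $[N]$ proportional to $N^{-|Z|}$, whose normalizing constant is $(1+1/N)^N\le e$. This gives

$$H(Z)\le1+\mathbb E|Z|\ln N\le449ms^3. \tag{15}$$

The expected fraction of $X_v$ that is removed is at most

$$\sum_{i\text{ heavy}}a_i(X_v)\,b_i(Y_v)\le2qM_v\le224qs^2/D\le1/4 .$$

Call $(v,Z)$ *good* if $|X_{v,Z}|\ge|X_v|/2$. For each $v\in V$, this happens with probability at least $1/2$.

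**The change in potential.** Let $(v,Z)$ be good. Write $X'=X_{v,Z}$, $Y'=Y_{v,Z}$, $\sigma_i=\sigma_i(X')$ and $\tau_i=\tau_i(Y')$. Directly from the definitions,

$$\Psi(X'\times Y')-\Psi(R)=\Delta(X')+\Delta(Y')+\sum_iW_i(\sigma_i-1)(\tau_i-1).$$

First suppose $\sigma_i\le4$. Put $\xi=|\sqrt{\sigma_i}-1|\le1$ and $\chi=|\sqrt{\tau_i}-1|$. Then

$$(\sigma_i-1)(\tau_i-1)\le3\xi(\chi^2+2\chi)\le3\xi^2+6\chi^2 .$$

Now suppose $\sigma_i>4$. Goodness implies $\sigma_i\le2\sigma_i(X_v)$, so $i\in I_v$. There are two cases.

- If $i$ is heavy, then $i\notin Z$, since otherwise $a_i(X')=0$ and $\sigma_i\le1$. Hence $\tau_i=0$, and the term is negative.
- If $i$ is not heavy, then (14) gives $\sigma_i\le8m$. Hence $(\sigma_i-1)(\tau_i-1)\le8m\tau_i$.

The potential therefore grows by at most the nonnegative quantity

$$\Xi=\big[\Delta^+(X')+3\Gamma(X')\big]+\big[\Delta^+(Y')+6\Gamma(Y')\big]+8m\sum_{i\in I_v}W_i\,\tau_i(Y').$$

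Set $\Xi=0$ when $(v,Z)$ is not good.

**Averaging.** Choose $v\in V$ uniformly, and then $Z$ as above. We bound the expectations of the three parts of $\Xi$.

For the first part, draw an independent $Z_v$ for every $v\in V$. The nonempty sets $X_{v,Z_v}$, together with the rest of $X$, form a partition with at most $q+1$ cells. Its entropy is at most $s$. A good cell has relative size at least $1/(4q)\ge1/(16|V|)$. Applying Lemma 3 and then averaging over the $Z_v$ bounds the first part by $O(s^2/D+1/\Lambda)$.

For the second part, use the partition of $Y$ into the nonempty sets $Y_{v,Z}$ and the rest. By (15), its entropy is $O(ms^3)$. By (12),

$$\Pr[v,Z]\le8\,|Y_{v,Z}|/|Y|. \tag{16}$$

Lemma 3 thus bounds the second part by $O(ms^4/D+1/\Lambda)$.

For the third part, Jensen's inequality gives $\mathbb E_Z\,\tau_i(Y_{v,Z})\le\tau_i(Y_v)$. By (13), this part is $O(ms^2/D)$.

Since $D\ge\Lambda ms^3$, we conclude that $\mathbb E\,\Xi\le c_0s/\Lambda$ for an absolute constant $c_0$. With probability at least $1/4$, the pair $(v,Z)$ is good and $\Xi\le4c_0s/\Lambda$.

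The corresponding rectangles $X_{v,Z}\times Y_{v,Z}$ are disjoint, and $j$ is pinned in each of them. By (16), each has volume at least $\Pr[v,Z]\operatorname{vol}(R)/(32q)$. Their total weight is therefore at least $e^{-4c_0s}\operatorname{wt}(R)/(128q)$. Since $q\le e^s$, the lemma follows. ∎

*Proof of Lemma 2.* Set $\Lambda=64(c_1+1)ws$. For large $C$, the conditions on $D$ in Lemma 4 hold.

We have $h(t)\le k(q/m)^{k-1}t+1/(Dm^k)$, and restricting to either side of $R_0$ at most doubles a density. By (5), for large $C$,

$$\Psi(R_0)\le\frac{4e}C+Ne^{1-s}+\frac{\ln2}D\le\frac1{128}.$$

Let $\omega_r$ be the largest total weight of a family of disjoint subrectangles of $R_0$, each with at least $r$ pinned coordinates. We claim that for $0\le r\le w$,

$$\omega_r\ge\tfrac12e^{-\Lambda/128-(c_1+1)sr}\ge2e^{-\Lambda/32}. \tag{17}$$

The second inequality holds because $(c_1+1)sr\le\Lambda/64$ and $\Lambda\ge256$. The first holds for $r=0$ by taking the family $\{R_0\}$.

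Assume (17) for some $r<w$, and take a family attaining $\omega_r$. Every member is stable, since pinned coordinates stay pinned in subrectangles. The members with $\Psi>1/32$ are disjoint, so their total weight is at most $e^{-\Lambda/32}\le\omega_r/2$. Applying Lemma 4 to all the other members gives $\omega_{r+1}\ge e^{-c_1s}\omega_r/2$. This proves (17).

Finally, take a family attaining $\omega_w$. Its members with $\Psi\le1/32$ have total weight, and hence total volume, at least $e^{-\Lambda/32}$. Every pair in such a member $X\times Y$ agrees in at least $w$ positions. The fraction of these pairs that lie in some $A_i\times B_i$ is at most

$$\sum_ia_i(X)\,b_i(Y)\le\Psi(X\times Y)\le1/32 .$$

The remaining pairs have volume at least $\frac{31}{32}e^{-\Lambda/32}\ge e^{-Cws}$. ∎
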